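\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\theta}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Test for parameter change under unknown contamination:\\ local asymptotic normality and adaptation in Gaussian GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much power a test for parameter change can have when a fixed proportion of the data are outliers, and whether this power can be reached without knowing their distribution. We prove that a stationary Gaussian GARCH$(p,q)$ model with positive, identifiable coefficients remains locally asymptotically normal under every contamination that acts on the observations independently and in the same way at all times. We then construct a CUSUM test that is asymptotically equivalent, under the null hypothesis and local alternatives, to the score test of an oracle who knows the contamination. The equivalence is proved for GARCH$(p,q)$ models with sign-preserving additive outliers, and for GARCH$(1,1)$ models with replacement outliers or with additive noise whose characteristic function vanishes on no interval. The test uses the type of the outliers and a compact parameter space, but neither their proportion nor their distribution. On clean data it is equivalent to the usual score test. For i.i.d. normal data with replacement outliers, such adaptation is impossible. All limits are pointwise in the parameter and the contamination.
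\end{abstract}

\section{Introduction}

Financial returns often contain both isolated extreme values and shifts in their dynamics, and a test for the latter is easily misled by the former. Song and Kang (2019) addressed this by replacing the likelihood in the score test (Horv\'ath and Parzen (1994), Berkes et al. (2004)) with the density power divergence (DPD). They obtained the limiting null distribution for uncontaminated data and examined contaminated data by simulation. In their experiments, the tuning parameter $\alpha$ buys protection at the price of power on clean data, and they leave its selection open. In one GARCH design with 3\% of additive outliers, the sizes of their robust 5\% tests lie between 8.5\% and 9.6\%. Two questions arise. What is the best power available from the contaminated series? Can a test of the correct level attain it when the contamination is unknown?

Robust procedures such as those of Gagliardini et al. (2005) and Muler and Yohai (2008) bound the influence of outliers, and are not designed to be efficient under the actual contamination. Li and Yu (2021) and Tang et al. (2026) obtained detection rates for changes in the mean under contamination, in the former case with outlier distributions that may vary adversarially in time. Optimal tests for a given likelihood or given moment conditions are due to Andrews and Ploberger (1994) and Sowell (1996). Efficiency with an unknown innovation density was studied by Drost and Klaassen (1997) and Lee (2016). In that setting, the innovations can still be recovered from the data.

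With additive outliers they cannot. The volatility is hidden, and the likelihood is an integral over all paths of the clean series. Harvey et al. (1992) and Fiorentini et al. (2004) developed approximate and simulation-based methods for such latent GARCH models, but we know of no proof that these models are locally asymptotically normal (LAN). Le Cam and Yang (1988) gave conditions under which LAN survives a loss of information, with applications to independent observations. The likelihood theory for hidden Markov models in Bickel and Ritov (1996), Jensen and Petersen (1999) and Douc et al. (2004) relies on a finite state space or on transition densities bounded away from zero. The conditional ergodicity theorems of van Handel (2009) and Tong and van Handel (2014) dispense with such bounds. They require nondegenerate observations, however, and this fails when most values are observed exactly.

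In this study, we answer both questions for contamination that does not change in time. We show that, for geometrically mixing LAN models with positive and smooth conditional densities and a locally approximable score, LAN survives \emph{every} memoryless contamination. No condition is placed on the proportion, tails or smoothness of the outliers, and they may depend on the value they corrupt. The remaining information is nonsingular whenever each value is altered with probability at most some $\pi<1/2$. Under an identifiability condition, we then estimate the efficient score well enough to reproduce the tests of an oracle. We verify this condition for Gaussian GARCH$(p,q)$ models with the additive outliers of Song and Kang (2019), now with an arbitrary unknown distribution, and for two other types of outliers in the GARCH$(1,1)$ case. In these models there is asymptotically no trade-off between robustness and local power. Serial dependence is what makes this possible, since the corresponding statement for i.i.d. normal data with replacement outliers is false.

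The main step is to show that a long stretch of contaminated observations makes the hidden past and the hidden future nearly independent. We prove this by exchanging the futures of two conditionally independent copies of the hidden series. The exchange is borrowed from the disagreement argument of van den Berg (1993), and the use of positivity together with ergodicity is in the spirit of van Handel (2009). The argument gives no rate, and we show that LAN needs none. We also use the martingale approximation of Gordin (1969), a growing set of moment conditions as in Chamberlain (1987), and sample splitting as in Bickel (1982).

Section 2 states the general results and introduces the test, and Section 3 treats GARCH models. Section 4 contains concluding remarks. All proofs are in the Appendix.

\section{Adaptive test for parameter change}\label{Sec:2}

Let $\{X_t\,|\,t\in\mathbb Z\}$ be a real stationary process with law $P_\T$, $\T\in\Theta\subset\R^d$. We observe $Y_1,\dots,Y_n$ only. Given the whole of $X$, the $Y_t$ are independent and
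\begin{equation}\label{channel}
Y_t\sim K(X_t,\cdot),
\end{equation}
where $K$ is a Markov kernel on $\R$, called the \emph{contamination}. Additive and replacement outliers, measurement noise, rounding and censoring are all of this form.

For a step function $v:[0,1]\to\R^d$, let $P_{n,v}$ be the law under which $(X_t)_{t\le0}$ follows $P_\T$, the parameter at time $t=1,\dots,n$ is $\T+v(t/n)/\sqrt n$, and (\ref{channel}) holds. The hypotheses are
\[
H_0:\ v \text{ is constant}\qquad\text{vs.}\qquad H_1:\ \text{not } H_0 .
\]
We write $\bar v=\int_0^1v$. A \emph{local function} of a process is a bounded measurable function $\psi_t$ of its values at times $t-\ell+1,\dots,t$, the same function for all $t$, and $\ell$ is its \emph{width}. The following assumptions concern the clean model only.

\begin{enumerate}
\item[\bf A1.] Under $P_\T$, $X$ is $\beta$-mixing at a geometric rate, and $E|X_0|^\delta<\infty$ for some $\delta>0$.
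\item[\bf A2.] Given $(X_{t-1},X_{t-2},\dots)=u$, $X_t$ has a strictly positive density $f(x|u)$ with respect to a $\sigma$-finite measure $\nu$. There are $C,c>0$ and $\rho\in(0,1)$ such that, whenever the sums converge,
\[
|\log f(x|u)-\log f(x|\tilde u)|\le C\Big(\sum_{j\ge1}\rho^j|u_j-\tilde u_j|\Big)\Big(1+|x|+\sum_{j\ge1}\rho^j(|u_j|+|\tilde u_j|)\Big)^c .
\]
\item[\bf A3.] There are square integrable martingale differences $s_t=s(X_t,X_{t-1},\dots)$, with $I=E[s_0s_0']$ nonsingular, such that for every step function $v$ we have $P_{n,v}\ll P_{n,0}$ and
\[
\log\frac{dP_{n,v}}{dP_{n,0}}=\frac1{\sqrt n}\sum_{t=1}^nv(t/n)'s_t-\frac12\int_0^1v'Iv+o_P(1).
\]
Moreover, $\limsup_n n^{-1}E\|\sum_{t=1}^n(s_t-\psi_t+E\psi_0)\|^2$ can be made arbitrarily small by the choice of a local function $\psi$ of $X$.
\end{enumerate}

Let $L_n^Y(v)$ denote the likelihood ratio of $P_{n,v}$ to $P_{n,0}$ based on $Y_1,\dots,Y_n$. Our first main result is as follows.

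\begin{theorem}\label{Thm1}
Suppose that {\bf A1}--{\bf A3} hold, and let $K$ be any Markov kernel. Then there are stationary square integrable martingale differences $\xi_t=\xi(Y_t,Y_{t-1},\dots)$ such that, under $P_{n,0}$ and for every step function $v$,
\[
\log L_n^Y(v)=\frac1{\sqrt n}\sum_{t=1}^nv(t/n)'\xi_t-\frac12\int_0^1v'I_Kv+o_P(1),\qquad I_K=E[\xi_0\xi_0'] .
\]
\end{theorem}

The information $I_K$ can be described through moments. Fix Lipschitz local functions $\phi_1,\phi_2,\dots$ of $Y$ such that $|\phi_j|\le1$, $\phi_j$ has width at most $j$, and those of width $\ell$ span a dense subspace of $C_0(\R^\ell)$ for each $\ell$. With $\lambda=(\T,K)$ and $\phi^J=(\phi_1,\dots,\phi_J)'$, put
\[
\mu_j(\lambda)=E\phi_{j,0},\qquad d_j(\lambda)=\sum_{k\ge0}E[\phi_{j,k}\,s_0],\qquad \Gamma_J=\sum_{k\in\mathbb Z}\Cov(\phi_0^J,\phi_k^J).
\]
The vector $d_j$ plays the role of the gradient of $\mu_j$ in $\T$. Let $D_J=D_J(\lambda)$ be the matrix with rows $d_1',\dots,d_J'$. We call $K$ \emph{injective} if the only $q\in L^1(\nu)$ with $\int K(x,\cdot)q(x)\nu(dx)=0$ is $q=0$.

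\begin{theorem}\label{Thm2}
Suppose that {\bf A1}--{\bf A3} hold. Then $D_J'\Gamma_J^{+}D_J$ increases to $I_K$, where $\Gamma_J^+$ is the Moore--Penrose inverse, and $I_K\le I$. If $K$ is injective, then $I_K$ is nonsingular. In particular, this is so if $K(x,\{x\})\ge1-\pi$ for all $x$ and some $\pi<1/2$.
\end{theorem}

\begin{remark}
The constant $1/2$ cannot be increased. If the sign of each of a sequence of i.i.d. $N(\T,1)$ variables is reversed with probability $1/2$, then $I_K=0$ at $\T=0$.
\end{remark}

Let $\bar v=0$ and $\gamma\in(0,1)$. By Theorem \ref{Thm1} and the Neyman--Pearson lemma, a test of asymptotic level $\gamma$, even one that uses $\T$ and $K$, has limiting power at most
\begin{equation}\label{env}
\Phi\Big(\Big(\int_0^1v'I_Kv\Big)^{1/2}-\Phi^{-1}(1-\gamma)\Big)
\end{equation}
against $P_{n,v}$. For a single change of size $h/\sqrt n$ at time $n\tau$, the integral equals $\tau(1-\tau)h'I_Kh$. When $I_K$ is nonsingular, the score test of the oracle is
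\[
T_n^*=\sup_{0\le\tau\le1}C_n(\tau)'I_K^{-1}C_n(\tau),\qquad C_n(\tau)=\frac1{\sqrt n}\Big(\sum_{t\le n\tau}\xi_t-\tau\sum_{t\le n}\xi_t\Big).
\]

Now suppose that we know only that $\lambda$ lies in $\Lambda=\Theta\times\K$, where $\K$ is a class of kernels. Fix a countable set $\Lambda_0\subset\Lambda$ whose image under $\lambda\mapsto(\mu_j(\lambda),d_j(\lambda))_{j\ge1}$ is dense, for the product topology, in the image of $\Lambda$. Let $N=[\sqrt n]$. The proposed test is obtained in three steps.

\begin{enumerate}
\item[(i)] From $Y_1,\dots,Y_N$, and for $j,J\le\log N$, compute the sample mean $\hat\mu_j$ of $\phi_j$ and the sum $\hat\Gamma_J$ of the sample autocovariance matrices of $\phi^J$ at lags $|k|\le N^{1/8}$.
\item[(ii)] Let $\hat\Lambda$ consist of the $\lambda_1\in\Lambda_0$ with $|\mu_j(\lambda_1)-\hat\mu_j|<N^{-1/4}$ for all $j\le\log N$, and let $\hat\lambda$ be its first element. Let $\hat J$ be the largest $J\le\log N$ such that $\|d_j(\lambda_1)-d_j(\lambda_2)\|\le J^{-3}$ for all $j\le J$ and $\lambda_1,\lambda_2\in\hat\Lambda$.
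\item[(iii)] Put $\hat A=(\hat\Gamma_{\hat J}+\hat J^{-1}\mathrm{Id})^{-1}D_{\hat J}(\hat\lambda)$, $\hat\xi_t=\hat A'\phi_t^{\hat J}$ and $\hat I=\hat A'\hat\Gamma_{\hat J}\hat A$. With $\bar\xi$ the mean of $\hat\xi_t$ over $2N<t\le n$, define
\[
\hat C_n(\tau)=\frac1{\sqrt n}\sum_{2N<t\le n\tau}(\hat\xi_t-\bar\xi),\qquad \hat T_n=\sup_{0\le\tau\le1}\hat C_n(\tau)'\hat I^{-1}\hat C_n(\tau).
\]
\end{enumerate}
If a step is undefined, $H_0$ is not rejected. We need the following identifiability condition at the true $\lambda$.

\begin{enumerate}
\item[\bf A4.] If $\lambda_m\in\Lambda$ and $\mu_j(\lambda_m)\to\mu_j(\lambda)$ for all $j$, then $d_j(\lambda_m)\to d_j(\lambda)$ for all $j$.
\end{enumerate}

\begin{theorem}\label{Thm3}
Suppose that {\bf A1}--{\bf A3} hold at every point of $\Theta$, that {\bf A4} holds at $\lambda=(\T,K)\in\Lambda$, and that $K$ is injective.
\begin{enumerate}
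\item[(a)] Under $P_{n,v}$, for every step function $v$, the quantities $\hat I-I_K$, $\sup_\tau\|\hat C_n(\tau)-C_n(\tau)\|$ and $\hat T_n-T_n^*$ tend to zero in probability, and
\[
\hat T_n\stackrel{d}{\longrightarrow}\sup_{0\le\tau\le1}\Big\|B_d^o(\tau)+I_K^{1/2}\int_0^\tau(v-\bar v)\Big\|^2,
\]
where $B_d^o$ is a $d$-dimensional standard Brownian bridge. Under $H_0$, the limit is $\sup_\tau\|B_d^o(\tau)\|^2$.
\item[(b)] Let $v_1,\dots,v_k$ be nonzero step functions with $\bar v_i=0$, and let $w_1,\dots,w_k>0$. Consider the test that rejects when
\[
\sum_{i=1}^kw_i\exp\Big(\int_0^1v_i'\,d\hat C_n-\frac12\int_0^1v_i'\hat Iv_i\Big)
\]
exceeds the $(1-\gamma)$-quantile, given $\hat I$, of the same expression with $\hat I^{1/2}B_d^o$ in place of $\hat C_n$. It has limiting size $\gamma$ under $H_0$. It maximizes the limiting weighted power $\sum_iw_iP_{n,v_i}(\text{reject})$ among all tests of asymptotic level $\gamma$ under $P_{n,0}$, including those that depend on $\T$ and $K$. For $k=1$, it attains (\ref{env}).
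\end{enumerate}
\end{theorem}

\begin{remark}
Without contamination, $\xi_t=s_t$. Hence $\hat T_n$ is then asymptotically equivalent to the ordinary score test, which is the DPD test with $\alpha=0$. Under contamination, it becomes the score test of the contaminated model.
\end{remark}

Some condition like {\bf A4} is needed, as the next result shows.

\begin{Prop}\label{Prop1}
Let the $X_t$ be i.i.d. $N(\T,1)$, each replaced with a known probability $\pi\in(0,1)$ by an independent draw from an unknown law $Q$. Fix a nonzero step function $v$ with $\bar v=0$. No sequence of tests has asymptotic level $\gamma$ and attains (\ref{env}) at every $(\T,Q)$.
\end{Prop}

\section{Adaptive test for GARCH models}\label{Sec:3}

Let $p,q\ge1$ and
\[
X_t=\sigma_t\ep_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^pa_iX_{t-i}^2+\sum_{j=1}^qb_j\sigma_{t-j}^2,
\]
where the $\ep_t$ are i.i.d. $N(0,1)$ and $\T=(\omega,a_1,\dots,a_p,b_1,\dots,b_q)'$. Under $P_{n,v}$, the recursion continues from its stationary past with the coefficients $\T+v(t/n)/\sqrt n$. We impose the following condition.

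\begin{enumerate}
\item[\bf G.] $\Theta$ is a compact subset of $(0,\infty)^{p+q+1}$. For each $\T\in\Theta$, a strictly stationary solution exists, and $\sum_ia_iz^i$ and $1-\sum_jb_jz^j$ have no common root.
\end{enumerate}
The variance of $X_t$ may be infinite. With $\{W_t\}$ i.i.d. and independent of $X$, consider three classes of contamination:
\begin{align*}
\K_S:&\quad Y_t=X_t+W_t\,\mathrm{sign}(X_t),\quad W_t\ge0;\\
\K_A:&\quad Y_t=X_t+W_t;\\
\K_R:&\quad Y_t=W_t\text{ with probability }\pi\in[0,1],\text{ independently, and }Y_t=X_t\text{ otherwise}.
\end{align*}
In each class, the law of $W_t$ is unrestricted and unknown, and so is $\pi$ in $\K_R$. In the first two, the proportion of outliers is $P(W_t\ne0)$. The additive outliers of Song and Kang (2019) are the members of $\K_S$ in which $W_t$ is a Bernoulli variable times a half-normal variable.

\begin{theorem}\label{Thm4}
Suppose that {\bf G} holds and let $\T\in\Theta$. Then the conclusions of Theorems \ref{Thm1} and \ref{Thm2} hold for every $K$. The conclusions of Theorem \ref{Thm3} hold in each of the following cases:
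\begin{enumerate}
\item[(a)] $\K=\K_S$, with any $p,q\ge1$ and any law of $W_t$;
\item[(b)] $\K=\K_A$, $p=q=1$, and the characteristic function of the true $W_t$ vanishes on no interval, as is the case when $P(W_t\ne0)<1/2$;
\item[(c)] $\K=\K_R$, $p=q=1$, and the true $\pi$ is less than one.
\end{enumerate}
\end{theorem}

\begin{remark}
The contrast with Proposition \ref{Prop1} comes from identifiability. Independent outliers can distort the marginal law in many ways, but they cannot imitate the serial dependence of a GARCH process. In the three cases above, that dependence determines $\T$, including the scale $\omega$, and hence the law of the outliers (Lemma \ref{Lm4}).
\end{remark}

\section{Concluding remark}

We showed that Gaussian GARCH models satisfying {\bf G} remain LAN under any time-invariant memoryless contamination, which yields the power bound (\ref{env}). In the cases of Theorem \ref{Thm4}, the bound is attained without knowledge of the proportion or the distribution of the outliers.

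The results concern local alternatives and are pointwise in $(\T,K)$. They do not cover outliers that come in patches, feed back into the volatility, or change their distribution over time. The test was designed to prove attainability. Its constants are not optimized, step (ii) involves a search over an infinite set, and we make no claim about its finite-sample performance. Whether {\bf A4} holds for GARCH models over all kernels with $K(x,\{x\})\ge1-\pi>1/2$ is left for future study.

\section{Appendix}

Throughout, $Z_t=(X_t,Y_t)$ and $\F_t=\sigma(Z_u:u\le t)$. Unless stated otherwise, expectations are taken under the stationary law, and $C$ may change from line to line. By (\ref{channel}), $Z$ has the same mixing coefficients $\beta(k)$ as $X$, and $s_t$ is a martingale difference for $\F_t$.

We first recall Gordin's decomposition. For a local function $\psi$ of $Z$ of width $\ell$, put
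\[
h_t=\sum_{k\ge1}E[\psi_{t+k}-E\psi_0\,|\,\F_t],\qquad \psi_t^*=\psi_t-E\psi_0+h_t-h_{t-1}.
\]
Geometric mixing gives $\|h_0\|_4\le C\ell\|\psi\|_\infty$. Thus $\psi_t^*$ is a stationary martingale difference, and
\begin{equation}\label{gordin}
\Big\|\max_{k\le n}\Big|\sum_{t=1}^k(\psi_t-E\psi_0-\psi_t^*)\Big|\Big\|_2\le Cn^{1/4}\ell\|\psi\|_\infty .
\end{equation}
The covariance inequality for mixing sequences gives
\begin{equation}\label{var}
\sup_n\frac1n\Var\Big(\sum_{t=1}^n\psi_t\Big)\le C\ell\|\psi_0\|_4^2,\qquad\text{hence}\qquad\|\psi_0^*\|_2\le C\sqrt\ell\,\|\psi_0\|_4 .
\end{equation}
For any stationary square integrable martingale difference $r_t$, we also have
\begin{equation}\label{inner}
E[\psi_0^*r_0]=\sum_{k\ge0}E[\psi_kr_0].
\end{equation}

Let $H_Z$, $H_X$ and $H_Y$ be the $L^2$-closures of the sets of $\psi_0^*$, as $\psi$ ranges over the local functions of $Z$, $X$ and $Y$, respectively. By {\bf A3} and (\ref{gordin}), the components of $s_0$ belong to $H_X$. Let $\zeta_0$ be the componentwise projection of $s_0$ on $H_Y$, and let $r_t=s_t-\zeta_t$.

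For a local function $\psi$ of $Y$, the same construction in the filtration of $Y$ gives a martingale difference $\psi_t^\circ$ that also satisfies (\ref{gordin}). Hence $\|\psi_0^\circ\|_2=\|\psi_0^*\|_2$, and $\psi_0^*\mapsto\psi_0^\circ$ extends to a linear isometry on $H_Y$. We define $\xi_0$ as the image of $\zeta_0$. By (\ref{gordin}) and Doob's inequality,
\begin{equation}\label{xi}
I_K=E[\zeta_0\zeta_0']=E[\zeta_0s_0'],\qquad \max_{k\le n}\Big\|\sum_{t=1}^k(\xi_t-\zeta_t)\Big\|=o_P(\sqrt n).
\end{equation}

The next lemma is the basis of Theorem \ref{Thm1}. Let $\chi(L)$ be the total variation distance between the law of $(Z_{<-L},Y_{[-L,L]},Z_{>L})$ and the law obtained from it by making $Z_{<-L}$ and $Z_{>L}$ conditionally independent given $Y_{[-L,L]}$.

\begin{lemma}\label{Lm1}
Under {\bf A1} and {\bf A2}, $\chi(L)\to0$ for every $K$. Moreover, let $B$ be a finite interval of integers, and let $U$, with $|U|\le1$, depend only on the $Z_t$ in $B$ other than the first and the last $2L+1$. Then
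\begin{equation}\label{shield}
E\big|E[U|Y_B,Z_{B^c}]-E[U|Y_B]\big|\le16\chi(L).
\end{equation}
\end{lemma}

\begin{proof}
We may take $\nu$ to be a probability measure. Write
\[
\bar\nu(dx,dy)=\nu(dx)K(x,dy)=\nu_Y(dy)R(y,dx),\qquad \hat\nu(dx,dy,d\tilde x)=\nu_Y(dy)R(y,dx)R(y,d\tilde x).
\]
Let $\varrho=\rho^{1/(c+1)}$ and $|x|_t=\sum_{j\in\mathbb Z}\varrho^{|j-t|}|x_j|$. By {\bf A1}, $X$ lies almost surely in the separable Banach space $\mathbb B=\{x:|x|_0<\infty\}$. On $\mathbb B^2$, define the continuous function
\[
\Xi_t(x,\tilde x)=|x-\tilde x|_t\,(1+|x|_t+|\tilde x|_t)^c .
\]
It does not change when any set of coordinates is exchanged between $x$ and $\tilde x$. Let $x^\dagger$ agree with $\tilde x$ up to time $t$ and with $x$ afterwards. When {\bf A2} is applied to $x$ and $x^\dagger$ at time $t+k$, the two expressions in parentheses are at most $\rho^k|x-\tilde x|_t$ and $2\varrho^{-k}(1+|x|_t+|\tilde x|_t)$. Summing over $k\ge1$, we get
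\begin{equation}\label{ratio}
\sum_{u>t}\big|\log f(x_u|x_{<u})-\log f(x_u|x^\dagger_{<u})\big|\le C\,\Xi_t(x,\tilde x).
\end{equation}

\emph{Step 1: positivity.} Fix $\ell$. Given $X_{<-\ell}$, the law of $X_{[-\ell,\ell]}$ is equivalent to $\nu^{2\ell+1}$, because $f>0$. For almost any two values of this block, the conditional laws of $X_{>\ell}$ are equivalent. Indeed, by (\ref{ratio}), their finite-dimensional likelihood ratios converge to a finite positive limit almost surely under both. It follows that the law of $Z$ has a positive density $g(x,y)$ with respect to the product of $\bar\nu^{2\ell+1}$ and the law of $(Z_t)_{|t|>\ell}$.

Let $\hat P$ be the stationary law of $(X,Y,\tilde X)$, where $\tilde X$ is a conditionally independent copy of $X$ given the whole of $Y$. If the same doubling is applied to the product law above, the triples in $[-\ell,\ell]$ have law $\hat\nu^{2\ell+1}$ and are independent of the others. With respect to that law, $\hat P$ has the positive density $g(x,y)g(\tilde x,y)/g_Y(y)$, where $g_Y$ is the marginal density of $Y$. If $\nu(F)>0$, then
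\[
\hat\nu(x\in F,\ \tilde x\in F)=\int R(y,F)^2\nu_Y(dy)\ge\nu(F)^2>0.
\]
Therefore the event $G=\{X_t,\tilde X_t\in F\text{ for all }|t|\le\ell\}$ satisfies $\hat P(G\cap O)>0$ for every non-null event $O$ determined by the triples outside $[-\ell,\ell]$.

\emph{Step 2: the copies come close.} We claim that $\inf_t\Xi_t(X,\tilde X)=0$ $\hat P$-almost surely. Suppose instead that $O_1=\{\inf_t\Xi_t\ge\eta\}$ has positive probability for some $\eta>0$. As $O_1$ is shift invariant, it is determined up to a null set by the triples outside any finite interval. Fix $M$ with $\nu([-M,M])>0$. For $\eta_1\in(0,1)$, choose an interval $F\subset[-M,M]$ of length at most $\eta_1$ with $\nu(F)>0$. For large $\ell$, the event
\[
O_2=\Big\{\sum_{|j|>\ell}\varrho^{|j|}(|X_j|+|\tilde X_j|)\le\eta_1\Big\}
\]
satisfies $\hat P(O_1\cap O_2)>0$. By Step 1, $\hat P(G\cap O_1\cap O_2)>0$. On $G\cap O_2$, however, $\Xi_0\le C\eta_1$, where $C$ depends only on $M$, $\varrho$ and $c$. For small $\eta_1$, this is a contradiction.

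Let $\hat P_L$ be the law of two copies $Z,\tilde Z$ that share $Y_{[-L,L]}$ and are conditionally independent given it. By martingale convergence, the law of $(X,\tilde X)$ under $\hat P_L$ converges to its law under $\hat P$ on every measurable rectangle, and hence on finite unions of rectangles. An open subset of $\mathbb B^2$ is a countable union of rectangles, so the lower limit of its $\hat P_L$-probabilities is at least its $\hat P$-probability. Applying this to $\{\min_{|t|\le k}\Xi_t<\eta\}$ and letting $k\to\infty$, we obtain
\begin{equation}\label{meet}
\hat P_L\Big(\min_{|t|\le L}\Xi_t<\eta\Big)\longrightarrow1\qquad\text{for every }\eta>0.
\end{equation}

\emph{Step 3: exchanging the futures.} Fix $m>L$ and discard the coordinates after time $m$. We compute $\Xi_t$ with these coordinates set to zero, which can only decrease it. Consider the reference measure under which the two pasts before $-L$ have their stationary laws, the triples in $[-L,L]$ have law $\hat\nu$, and the pairs $(Z_t,\tilde Z_t)$, $L<t\le m$, have law $\bar\nu\otimes\bar\nu$, all independently. With respect to it, $\hat P_L$ has the density
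\begin{equation}\label{dens}
\frac1{g_L(y_{[-L,L]})}\prod_{u=-L}^mf(x_u|x_{<u})f(\tilde x_u|\tilde x_{<u}),
\end{equation}
where $g_L$ is the density of $Y_{[-L,L]}$ with respect to $\nu_Y^{2L+1}$.

Let $\Psi$ exchange the two copies after the first $t\in[-L,L]$ with $\Xi_t<\eta$, and do nothing if there is no such $t$. Exchanges leave every $\Xi_t$ unchanged, so $\Psi$ is an involution that preserves the reference measure. By (\ref{ratio}), it changes (\ref{dens}) by a factor between $e^{-C\eta}$ and $e^{C\eta}$. When an exchange takes place, it turns $(Z_{<-L},Y_{[-L,L]},Z_{(L,m]})$ into $(Z_{<-L},Y_{[-L,L]},\tilde Z_{(L,m]})$. Under $\hat P_L$, the latter has the conditionally independent law in the definition of $\chi(L)$. Letting $m\to\infty$, we find that
\[
\chi(L)\le e^{C\eta}-1+\hat P_L\Big(\min_{|t|\le L}\Xi_t\ge\eta\Big).
\]
By (\ref{meet}), $\chi(L)\to0$.

\emph{Step 4: proof of (\ref{shield}).} Under two laws at distance $\chi$, the conditional expectations of $U$ given any $\sigma$-field differ by at most $4\chi$ in $L^1$. Use the last $2L+1$ points of $B$ as the window. Under the conditionally independent law, the variables after $B$ can be dropped from the conditioning in $E[U|Y_B,Z_{B^c}]$. Under the true law, dropping them therefore costs at most $8\chi(L)$. The variables before $B$ are then dropped in the same way, using the first $2L+1$ points.
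\end{proof}

\begin{lemma}\label{Lm2}
Suppose that {\bf A1}--{\bf A3} hold. For a step function $v$, let $R_n=n^{-1/2}\sum_{t=1}^nv(t/n)'r_t$ and $\sigma_R^2=\int_0^1v'(I-I_K)v$. Then the conditional law of $R_n$ given $Y_1,\dots,Y_n$ converges weakly, in probability, to $N(0,\sigma_R^2)$.
\end{lemma}

\begin{proof}
We start with three facts on $S_m=m^{-1/2}\sum_{t=1}^mr_t$.

First, $S_m$ has covariance matrix $I-I_K$ and converges in law to $N(0,I-I_K)$ by the martingale central limit theorem. Hence $\|S_m\|^2$ is uniformly integrable.

Second, let $V$ be a function of $Y_1,\dots,Y_m$ with $|V|\le1$. Since $r_0$ is orthogonal to $H_Y$, (\ref{inner}) gives $\sum_{t\le m}E[Vr_t]=0$. For $t\le0$, we have $\|E[Vr_t]\|\le C\beta(1-t)^{1/2}$. Thus $\|E[VS_m]\|\le C/\sqrt m$ uniformly in $V$. It follows that
\begin{equation}\label{mean}
E[S_m|Y_1,\dots,Y_m]\longrightarrow0
\end{equation}
in $L^1$, and in $L^2$ by uniform integrability.

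Third, if $k_m=o(m)$, then $S_m-E[S_m|Z_{(k_m,m-k_m]}]\to0$ in $L^2$. With $\psi^*$ in place of $r$, this follows from (\ref{gordin}) and (\ref{var}). It extends to $H_Z$, because the left-hand side is a linear contraction as a function of $r_0\in H_Z$.

Now divide $[0,1]$ into finitely many intervals, of lengths $\delta_j\le\eta$, on which $v$ is constant. Let $B_j$ be the corresponding blocks of integers, and $R_{nj}$ the part of $R_n$ that comes from $B_j$. Put $L=[n^{1/4}]$. Remove the first $L$ points of $B_j$ to get $B_j^1$, and then $2L+1$ points at each end to get $B_j^2$. Define
\[
U_j=\exp\big(iE[R_{nj}|Z_{B_j^2}]\big),\qquad V_j=E[U_j|Y_{B_j^1}].
\]
By the third fact, $U_j-e^{iR_{nj}}\to0$ in $L^2$. The observations and the variables $U_k,V_k$, $k\ne j$, are functions of $Y_{B_j^1}$ and the $Z_t$ outside $B_j^1$. Hence (\ref{shield}) allows us to replace the $U_j$ with the $V_j$ one at a time, and
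\[
E[e^{iR_n}|Y_1,\dots,Y_n]-\prod_jV_j\longrightarrow0\quad\text{in probability}.
\]
The blocks $B_j^1$ are $L$ apart, so the joint law of the $V_j$ is within $o(1)$ of the product of its marginals. As $|V_j|\le1$, we get $\Var(\prod_jV_j)\le\sum_jE|V_j-1|^2+o(1)$. Further,
\[
E|V_j-1|^2\le2E\big|E[R_{nj}|Y_{B_j}]\big|^2+2E\big|e^{iR_{nj}}-1-iR_{nj}\big|^2+o(1).
\]
The first term vanishes by (\ref{mean}). By the first fact, the second converges to its value for a centered normal variable of variance $O(\delta_j)$, which is at most $C\delta_j^2$. Thus the variance of $E[e^{iR_n}|Y_1,\dots,Y_n]$ has upper limit at most $C\eta$, where $\eta$ is arbitrary. Its mean tends to $e^{-\sigma_R^2/2}$. Applying this to every real multiple of $v$, we see that the conditional characteristic function converges in probability at each point, which proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{Thm1}.}
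Let $\Delta_n$ be the conditional expectation of $n^{-1/2}\sum_{t=1}^nv(t/n)'\zeta_t$ given $Y_1,\dots,Y_n$. The components of $\zeta_0$ lie in $H_Y$, so (\ref{gordin}) shows that $\Delta_n$ differs from this sum by $o_P(1)$. Put $\sigma_K^2=\int_0^1v'I_Kv$ and $L_n=dP_{n,v}/dP_{n,0}$. By {\bf A3},
\[
\log L_n=\Delta_n+R_n-\tfrac12(\sigma_K^2+\sigma_R^2)+o_P(1),\qquad L_n^Y(v)=E[L_n|Y_1,\dots,Y_n].
\]
Both $L_n$ and its lognormal limit have mean one, so $L_n$ is uniformly integrable. For fixed $M$, Lemma \ref{Lm2} gives
\[
E[L_n\wedge M|Y_1,\dots,Y_n]=g_M(\Delta_n)+o_P(1),\qquad g_M(x)=E\big[e^{x+\sigma_R\ep-(\sigma_K^2+\sigma_R^2)/2}\wedge M\big],
\]
where $\ep\sim N(0,1)$. As $M\to\infty$, the left-hand side tends to $L_n^Y(v)$ in $L^1$ uniformly in $n$, and $g_M(x)\to e^{x-\sigma_K^2/2}$ uniformly on compact sets. Since $\Delta_n=O_P(1)$, we obtain $\log L_n^Y(v)=\Delta_n-\sigma_K^2/2+o_P(1)$. The theorem follows from (\ref{xi}). \hfill$\Box$\medskip

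\noindent{\bf Proof of Theorem \ref{Thm2}.}
By (\ref{var}), the $\phi_{j,0}^*$ span a dense subspace of $H_Y$. The Gram matrix of the first $J$ of them is $\Gamma_J$, and by (\ref{inner}) their inner products with $s_0$ form $D_J$. Hence $D_J'\Gamma_J^+D_J$ is the covariance matrix of the projection of $s_0$ on their span. This gives the first assertion.

Let $K$ be injective and $h'I_Kh=0$, so that $h's_0$ is orthogonal to $H_Y$. By (\ref{var}), the functional $\psi\mapsto E[\psi_0^*\,h's_0]$ on local functions of $X$ of width $\ell$ is continuous in $L^4$. It therefore equals $\int\psi\,q\,d\nu^\ell$ for some $q\in L^1(\nu^\ell)$. By (\ref{inner}), the inner product with $s_0$ is unchanged when a local function of $Y$ is replaced with its conditional expectation given $X$. Hence
\[
\int\prod_{j=1}^\ell K(x_j,F_j)\,q(x)\,\nu^\ell(dx)=0\quad\text{for all Borel sets }F_1,\dots,F_\ell .
\]
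By injectivity, the factors can be replaced one at a time with arbitrary bounded functions of $x_j$. Thus $q=0$ for every $\ell$, and $h's_0$ is orthogonal to $H_X$. Since $h's_0\in H_X$ and $I$ is nonsingular, $h=0$.

Finally, if $K(x,\{x\})\ge1-\pi$ for all $x$, then the total variation norm of $\int K(x,\cdot)q(x)\nu(dx)$ is at least $(1-2\pi)\int|q|\,d\nu$. So $K$ is injective for $\pi<1/2$. \hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{Thm3}.}
By contiguity, it suffices to prove the convergences in probability under $P_{n,0}$. Let $A_J=(\Gamma_J+J^{-1}\mathrm{Id})^{-1}D_J(\lambda)$. Its $i$th column minimizes
\[
a\longmapsto\|\zeta_{0,i}-a'\phi_0^{J*}\|_2^2+\|a\|^2/J .
\]
By density, the minimum tends to zero. Hence $A_J'\phi_0^{J*}\to\zeta_0$ in $L^2$ and $\|A_J\|\le C\sqrt J$.

By (\ref{var}), each $\hat\mu_j$ has $L^2$ error $O((\log N/N)^{1/2})$, and each sample autocovariance in step (i) has $L^2$ error $O(N^{-7/16})$. The omitted lags are negligible by mixing, so each entry of $\hat\Gamma_J$ has $L^2$ error $O(N^{-5/16})$. Thus, with probability tending to one, the errors of all the $\hat\mu_j$ and of all entries of the $\hat\Gamma_J$ are less than $N^{-1/4}$. We work on this event.

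The image of $\lambda$ then lies in the closure of the image of $\hat\Lambda$, so $\|D_{\hat J}(\hat\lambda)-D_{\hat J}(\lambda)\|\le\hat J^{-5/2}$. Every $\lambda_1\in\hat\Lambda$ satisfies $|\mu_j(\lambda_1)-\mu_j(\lambda)|<2N^{-1/4}$ for $j\le\log N$, so {\bf A4} gives $\hat J\to\infty$. Also, $\|\hat\Gamma_{\hat J}-\Gamma_{\hat J}\|\le\hat JN^{-1/4}\le1/(2\hat J)$ for large $n$. Consequently,
\[
\|\hat A-A_{\hat J}\|\le2\hat J\big(\hat J^{-5/2}+C\hat J^{3/2}N^{-1/4}\big).
\]
By (\ref{var}), $\|\Gamma_J\|^{1/2}\le CJ$. Regarding $\hat\xi$ as a fixed local function, we therefore have $\|\hat\xi_0^*-\zeta_0\|_2\to0$ in probability. The width and the supremum of $\hat\xi$ are $O(\log N)$. Moreover,
\[
\hat I=\hat A'\Gamma_{\hat J}\hat A+O(\hat J^2N^{-1/4})\longrightarrow I_K\quad\text{in probability}.
\]

Given $\eta>0$, choose a local function $\psi$ of $Y$ with $\|\psi_0^*-\zeta_0\|_2<\eta$. The joint law of $Y_{\le N}$ and $Y_{>3N/2}$ is within $o(1)$ of the product of its marginals. We may thus treat $\hat A$ and $\hat J$ as fixed in bounding the centered partial sums of $\hat\xi_t-\psi_t$ over $2N<t\le n$. By (\ref{gordin}) and Doob's inequality, their maximum has conditional $L^2$ norm at most $\sqrt n\,(C\eta+o_P(1))$. The same bound holds for the centered partial sums of $\psi_t-\zeta_t$. As $\eta$ is arbitrary and $N=o(n)$, (\ref{xi}) yields $\sup_\tau\|\hat C_n(\tau)-C_n(\tau)\|=o_P(1)$.

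By the functional central limit theorem for martingale differences, Le Cam's third lemma and (\ref{xi}), $C_n$ converges weakly under $P_{n,v}$ to $I_K^{1/2}B_d^o(\tau)+I_K\int_0^\tau(v-\bar v)$. Since $I_K$ is nonsingular by Theorem \ref{Thm2}, (a) follows.

By (a) and Theorem \ref{Thm1}, the statistic in (b) equals $\sum_iw_iL_n^Y(v_i)+o_P(1)$. Its limit under $H_0$ is a nonconstant analytic function of a Gaussian vector. The limit law thus has no atoms and its support is an interval, so the critical value converges to its $(1-\gamma)$-quantile. Hence the test has limiting size $\gamma$. With probability tending to one, it agrees with the Neyman--Pearson test of $P_{n,0}$ against the weighted mixture of the $P_{n,v_i}$. This proves (b). \hfill$\Box$\medskip

\noindent{\bf Proof of Proposition \ref{Prop1}.}
Let $f_\T$ be the $N(\T,1)$ density. For distinct $\T_1,\T_2$ close enough, there is a probability density $g\ge(1-\pi)\max(f_{\T_1},f_{\T_2})$. It is the density of $Y_t$ under both $(\T_1,Q_1)$ and $(\T_2,Q_2)$ for suitable $Q_1,Q_2$. The corresponding scores are
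\[
\xi^{(k)}(y)=E[s_0|Y_0=y]=(1-\pi)(y-\T_k)f_{\T_k}(y)/g(y),\qquad k=1,2,
\]
and they are not proportional. Let $\varphi_n^{(k)}=1\{L_n^{(k)}>c_k\}$ be the two likelihood ratio tests of limiting size $\gamma$. If a test $\varphi_n$ of asymptotic level $\gamma$ attains both bounds, then $E[(\varphi_n^{(k)}-\varphi_n)(L_n^{(k)}-c_k)]\to0$ for $k=1,2$. The integrand is nonnegative and $L_n^{(k)}$ has an atomless limit. Hence $\varphi_n-\varphi_n^{(k)}\to0$ in probability for both $k$, under the same null law. But the two log-likelihood ratios have a nondegenerate bivariate normal limit, so $\varphi_n^{(1)}$ and $\varphi_n^{(2)}$ disagree with positive limiting probability. This is a contradiction. \hfill$\Box$\medskip

We turn to GARCH models and recall some known facts under {\bf G}. We have $\sum_jb_j<1$, $E|X_0|^{2\delta}<\infty$ for some $\delta\in(0,1)$, and
\begin{equation}\label{arch}
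\sigma_t^2=c_0+\sum_{j\ge1}c_jX_{t-j}^2,\qquad c_0=\frac{\omega}{1-\sum_jb_j},\qquad\sum_{j\ge1}c_jz^j=\frac{\sum_ia_iz^i}{1-\sum_jb_jz^j},
\end{equation}
where the $c_j$ and their derivatives in $\T$ decay geometrically (Berkes et al. (2003)). The score
\[
s_t=\frac12\Big(\frac{X_t^2}{\sigma_t^2}-1\Big)\frac{\partial_\T\sigma_t^2}{\sigma_t^2}
\]
has a nonsingular covariance matrix (Francq and Zako\"ian (2004)). Finally, a strictly stationary GARCH process is geometrically $\beta$-mixing if its innovations have a finite moment of some positive order and a density that is positive near zero. This is Boussama's theorem; see Lindner (2009).

\begin{lemma}\label{Lm3}
Under {\bf G}, the assumptions {\bf A1}--{\bf A3} hold at every $\T\in\Theta$.
\end{lemma}

\begin{proof}
{\bf A1} has just been recalled. Since $\sigma_t^2\ge c_0$, the conditional log-density changes by at most $C(1+x^2)$ times the change in the conditional variance. Choosing $\rho$ with $c_j\le C\rho^{2j}$, we obtain {\bf A2} with $c=3$.

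For {\bf A3}, iterate the recursion to write $\sigma_t^2$ as a sum of nonnegative monomials in the coefficients, with the $X_u^2$ held fixed. Let $w_{t,k}$ be the share of $\sigma_t^2$ that comes from monomials of degree $k$. These reach at most $(p+q)k$ steps into the past, and
\[
w_{t,k}\le\min\Big\{1,\ C\Big(\sum_jb_j\Big)^k\Big(1+\sum_{1\le j\le(p+q)k}X_{t-j}^2\Big)\Big\}.
\]
As $E|X_0|^{2\delta}<\infty$, the norm $\|w_{t,k}\|_m$ decays geometrically in $k$ for each finite $m$. In particular, $s_t$ has all moments.

Let $\sigma_t^2(u)$, $0\le u\le n^{-1/2}$, be given by the recursion with the same data and with coefficients $\T+uv(t/n)$ at times $t\ge1$. A monomial of degree $k$ is multiplied by $k$ factors of the form $1+uO(1)$, each linear in $u$. Therefore, for $0\le i\le3$,
\[
\frac{|\partial_u^i\sigma_t^2(u)|}{\sigma_t^2}\le C\sum_kk^ie^{Cuk}w_{t,k},\qquad\frac{\sigma_t^2}{\sigma_t^2(u)}\le\sum_ke^{Cuk}w_{t,k},
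\]
the second by Jensen's inequality. Put $l_t(u)=-\frac12\{\log\sigma_t^2(u)+X_t^2/\sigma_t^2(u)\}$. For large $n$, these bounds give $E\sup_u|\partial_u^3l_t(u)|\le C$. So the third-order remainder in the expansion of the log-likelihood ratio $\sum_t\{l_t(n^{-1/2})-l_t(0)\}$ is $O_P(n^{-1/2})$. The first two derivatives at $u=0$ differ from their stationary versions in the direction $v(t/n)$ only through monomials that reach back past time zero or past a jump of $v$. The $L^1$ norms of these differences have a bounded sum over $t$. The ergodic theorem now gives the expansion in {\bf A3}.

It remains to approximate $s_t$. Let $s_t^{(\ell)}$ be obtained by truncating the series in (\ref{arch}) and its derivative at lag $\ell$. The fractional moment of $X_0$ gives $E\min(1,\|s_0-s_0^{(\ell)}\|)\le C\rho_1^\ell$ for some $\rho_1<1$. Clip each component of $s^{(\ell)}$ at $\pm\rho_1^{-\ell/8}$ to obtain a local function $\psi^{(\ell)}$. Since $s_0\in L^8$, we have $\|s_0-\psi_0^{(\ell)}\|_4\le C\rho_1^{\ell/8}$. Applying (\ref{var}) to the terms of $s-\psi^{(\ell)}=\sum_{k\ge\ell}(\psi^{(k+1)}-\psi^{(k)})$ completes the proof.
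\end{proof}

\begin{lemma}\label{Lm4}
In each case of Theorem \ref{Thm4}, if $(\tilde\T,\tilde K)\in\Theta\times\K$ gives the same law of $Y$ as $(\T,K)$, then $\tilde\T=\T$ and $\tilde K=K$.
\end{lemma}

\begin{proof}
\emph{Case (a).} Here $|Y_t|=|X_t|+W_t$, so the outliers cancel in the ratio
\[
\frac{E\exp(-\sum_{t=-m}^ku_t|Y_t|)}{\prod_{t=-m}^kE\exp(-u_t|Y_t|)}=\frac{E\exp(-\sum_{t=-m}^ku_t|X_t|)}{\prod_{t=-m}^kE\exp(-u_t|X_t|)},\qquad u_t>0.
\]
The joint densities of $X$ are bounded, continuous and positive. Let $g_{m,k}(x)$ be the density of $(X_{-m},\dots,X_k)$ at the point whose zeroth coordinate is $x$ and whose other coordinates are zero. Put $u_0=u$, let $u_t\to\infty$ for $t\ne0$, and divide the result by its value for $k=0$. This shows that the law of $Y$ determines
\[
\int e^{-u|x|}g_{m,k}(x)\,dx\Big/\int e^{-u|x|}g_{m,0}(x)\,dx
\]
up to a positive factor that does not depend on $u$ or $m$.

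At the point in question, the conditional variance at time $t$ is $c_0+c_tx^21\{t>0\}+e_{t+m}$, where $e_i$ is the contribution of the observations before $-m$. The law of $(e_i)_{i\ge0}$ does not depend on $m$, and $\sum_ie_i<\infty$ almost surely. By dominated convergence, $(2\pi c_0)^{m/2}g_{m,k}(x)$ converges boundedly, as $m\to\infty$, to a positive multiple of $e^{-x^2/(2c_0)}\prod_{j=1}^k(1+c_jx^2/c_0)^{-1/2}$. After normalizing by the limit as $u\to\infty$, we conclude that the law of $Y$ determines
\[
F_k(u)=\frac{E\big[e^{-u\sqrt{c_0}|\ep_0|}\prod_{j=1}^k(1+c_j\ep_0^2)^{-1/2}\big]}{E\big[e^{-u\sqrt{c_0}|\ep_0|}\big]}.
\]
Write $S_{1k}=\sum_{j=1}^kc_j$ and $S_{2k}=\sum_{j=1}^kc_j^2$. We have
\[
e^{-x^2/2}\prod_{j=1}^k(1+c_jx^2)^{-1/2}=1-\frac{1+S_{1k}}2x^2+\Big(\frac{(1+S_{1k})^2}8+\frac{S_{2k}}4\Big)x^4+O(x^6).
\]
Integrating term by term gives, as $u\to\infty$,
\[
F_k(u)=1-\frac{S_{1k}}{c_0}u^{-2}+\frac{3S_{1k}^2+5S_{1k}+6S_{2k}}{c_0^2}u^{-4}+O(u^{-6}).
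\]
The coefficients of $u^{-2}$ determine $c_j/c_0$ for all $j\ge1$. The coefficient of $u^{-4}$ for $k=1$ then determines $c_1/c_0^2$. Since $c_1=a_1>0$, we recover $c_0$ and all the $c_j$. By (\ref{arch}) and the absence of common roots, $\tilde\T=\T$. The law of $W_t$ follows by dividing Laplace transforms.

\emph{Tails of the GARCH$(1,1)$ model.} Write $a=a_1$ and $b=b_1$. By the Kesten--Goldie theorem (Goldie (1991), Mikosch and St\u aric\u a (2000)), $P(\sigma_0>x)\sim k_\T x^{-\kappa}$ with $k_\T>0$, where $\kappa>0$ solves $E(a\ep_0^2+b)^{\kappa/2}=1$. Put $\Upsilon_j=\ep_j\prod_{0\le i<j}(a\ep_i^2+b)^{1/2}$. Then $|X_j-\sigma_0\Upsilon_j|$ is bounded by a function of $\ep_0,\dots,\ep_j$ that has all moments. Let $\psi_0,\dots,\psi_{\ell-1}$ be continuous with compact support in $\R\setminus\{0\}$. Conditioning on the innovations and using dominated convergence, we get
\begin{equation}\label{tail}
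x^\kappa E\prod_{j<\ell}\psi_j(X_j/x)\longrightarrow k_\T\int_0^\infty E\prod_{j<\ell}\psi_j(z\Upsilon_j)\,\kappa z^{-\kappa-1}dz,\qquad x\to\infty.
\end{equation}
The right-hand side defines a measure $m_\T^\ell$ on $(\R\setminus\{0\})^\ell$. For every $\ell$, it gives the mass $k_\T E|\ep_0|^\kappa$ to $\{|x_0|>1\}$.

The measure $m_\T^3$ determines $\T$. Indeed, under its normalized restriction to $\{|x_0|>1\}$, the ratio $x_2^2/x_1^2$ has the law of $\ep_2^2(a+b/\ep_1^2)$. The characteristic function of $\log\ep_2^2$ has no zeros. Hence the law of $a+b/\ep_1^2$ is determined, and with it $a$, $b$ and $\kappa$. The mass then gives $k_\T$, which is proportional to $\omega^{\kappa/2}$.

\emph{Case (b).} Let $\varphi_\T^{(3)}$ and $\varphi_\T$ be the characteristic functions of $(X_0,X_1,X_2)$ and of $X_0$. The characteristic functions of the two noises do not vanish near zero. Cancelling them, we get
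\[
\varphi_\T^{(3)}(u)\prod_j\varphi_{\tilde\T}(u_j)=\varphi_{\tilde\T}^{(3)}(u)\prod_j\varphi_\T(u_j)
\]
near the origin. Multiply both sides by $\prod_j\varphi(u_j)$, where $\varphi$ is an infinitely differentiable characteristic function with sufficiently small support. The identity then holds everywhere. Thus $(X_j+N_j)_{j<3}$ and $(\tilde X_j+\tilde N_j)_{j<3}$ have the same law, where $\tilde X$ follows $P_{\tilde\T}$ and each noise is i.i.d. and independent of its series.

By symmetry, we may assume that $\kappa\le\tilde\kappa$. All the variables involved then have tails $O(x^{-\kappa})$. For fixed $\eta>0$, consider the event that one noise term exceeds $\eta x$ in absolute value and that the sum in another coordinate does so as well. It has probability $O(x^{-2\kappa})$. So the noises do not affect the limit in (\ref{tail}) on either side, when both are normalized by $x^\kappa$. It follows that $\tilde\kappa=\kappa$ and $m_{\tilde\T}^3=m_\T^3$, whence $\tilde\T=\T$. Since $\varphi_\T(u)=Ee^{-u^2\sigma_0^2/2}>0$, the law of $W_t$ is also determined.

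\emph{Case (c).} Conditioning on $X$ gives
\[
E\prod_{j<\ell}\big\{\psi_j(Y_j/x)-E\psi_j(Y_j/x)\big\}=(1-\pi)^\ell E\prod_{j<\ell}\big\{\psi_j(X_j/x)-E\psi_j(X_j/x)\big\}.
\]
For $\ell\ge2$, the centering on the right contributes $O(x^{-2\kappa})$. Comparing the two models through (\ref{tail}), we obtain $\tilde\pi<1$, $\tilde\kappa=\kappa$ and $(1-\pi)^\ell m_\T^\ell=(1-\tilde\pi)^\ell m_{\tilde\T}^\ell$ for $\ell=2,3$. The masses of $\{|x_0|>1\}$ give $\tilde\pi=\pi$, and hence $\tilde\T=\T$. The marginal law of $Y_t$ then determines $K$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{Thm4}.}
The first assertion follows from Lemma \ref{Lm3}, with $\nu$ the Lebesgue measure. The true kernel is injective in each case. In (a), take Laplace transforms on each half-line. In (b), take Fourier transforms. In (c), $\int K(x,\cdot)q(x)dx=0$ implies first that $\int q=0$ and then that $(1-\pi)q=0$.

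It remains to verify {\bf A4}. We identify $K$ with the law of $W_t$ in (a) and (b). In (c), we identify it with the law on $\R\cup\{*\}$ of the replacing value, where the isolated point $*$ means no replacement. These laws carry the weak topology.

We first show that $\mu_j$ and $d_j$ are continuous. Let $\lambda_m=(\T_m,K_m)$ converge to $(\T,K)$. Construct all the processes from the same innovations, with contaminating variables that converge almost surely. The GARCH recursion is a linear recursion with nonnegative random matrices $M_t(\T)$ that increase with $\T$, and strict stationarity means that their top Lyapunov exponent is negative (Bougerol and Picard (1992)). The exponent is upper semicontinuous, so it is still negative at some $\bar\T$ that exceeds $\T$ in each coordinate. For some $\delta\in(0,1)$ and $\rho<1$, we then have $E\|M_t(\bar\T)\cdots M_1(\bar\T)\|^\delta\le C\rho^t$.

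For large $m$, the process at $\bar\T$ dominates the one at $\T_m$. By dominated convergence in the series defining them, $Y_t$ and $s_0$ converge almost surely. The bound on $w_{t,k}$ in Lemma \ref{Lm3} shows that $s_0$ stays bounded in $L^4$. Thus $\mu_j$ and each term $E[\phi_{j,k}s_0]$ converge.

To control the sum over $k$, restart the recursion at time one from zero initial values, keeping the innovations and the contaminating variables. The resulting observations $Y_t^0$, $t\ge1$, are independent of $s_0$. In all three cases $|Y_t-Y_t^0|\le|X_t-X_t^0|$, so $E\min(1,|Y_t-Y_t^0|^2)\le C\rho^t$. Since $\phi_j$ is bounded and Lipschitz, $\|E[\phi_{j,k}s_0]\|\le C_j\rho^{k/2}$ uniformly for large $m$. Hence $d_j$ is continuous.

Now let $\mu_j(\lambda_m)\to\mu_j(\lambda)$ for all $j$. The marginal laws of $Y_t$ then converge weakly, and those of $X_t$ are tight because $\Theta$ is compact. So the laws representing $K_m$ are tight, and every subsequence of $\lambda_m$ has a limit point in $\Lambda$. By continuity, this point gives the same law of $Y$ as $\lambda$, and by Lemma \ref{Lm4} it equals $\lambda$. Therefore $\lambda_m\to\lambda$ and $d_j(\lambda_m)\to d_j(\lambda)$. This is {\bf A4}, and Theorem \ref{Thm3} applies. \hfill$\Box$

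\vspace{0.8cm}
\noindent{\bf References}
\begin{description}
\item Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. {\it Econometrica} {\bf 62}, 1383--1414.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli} {\bf 9}, 201--227.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2004). Testing for parameter constancy in GARCH$(p,q)$ models. {\it Statistics \& Probability Letters} {\bf 70}, 263--273.
\item Bickel, P. J. (1982). On adaptive estimation. {\it The Annals of Statistics} {\bf 10}, 647--671.
\item Bickel, P. J. and Ritov, Y. (1996). Inference in hidden Markov models I: local asymptotic normality in the stationary case. {\it Bernoulli} {\bf 2}, 199--228.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it Journal of Econometrics} {\bf 52}, 115--127.
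\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it Journal of Econometrics} {\bf 34}, 305--334.
\item Douc, R., Moulines, \'E. and Ryd\'en, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. {\it The Annals of Statistics} {\bf 32}, 2254--2304.
\item Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. {\it Journal of Econometrics} {\bf 81}, 193--221.
\item Fiorentini, G., Sentana, E. and Shephard, N. (2004). Likelihood-based estimation of latent generalized ARCH structures. {\it Econometrica} {\bf 72}, 1481--1517.
\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} {\bf 10}, 605--637.
\item Gagliardini, P., Trojani, F. and Urga, G. (2005). Robust GMM tests for structural breaks. {\it Journal of Econometrics} {\bf 129}, 139--182.
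\item Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. {\it The Annals of Applied Probability} {\bf 1}, 126--166.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. {\it Soviet Mathematics Doklady} {\bf 10}, 1174--1176.
\item Harvey, A., Ruiz, E. and Sentana, E. (1992). Unobserved component time series models with ARCH disturbances. {\it Journal of Econometrics} {\bf 52}, 129--157.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. {\it IMS Lecture Notes--Monograph Series} {\bf 23}, 157--169.
\item Jensen, J. L. and Petersen, N. V. (1999). Asymptotic normality of the maximum likelihood estimator in state space models. {\it The Annals of Statistics} {\bf 27}, 514--535.
\item Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. {\it The Annals of Statistics} {\bf 16}, 483--520.
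\item Lee, D. J. (2016). Parametric and semi-parametric efficient tests for parameter instability. {\it Journal of Time Series Analysis} {\bf 37}, 451--475.
\item Li, M. and Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.
\item Lindner, A. M. (2009). Stationarity, mixing, distributional properties and moments of GARCH$(p,q)$-processes. In {\it Handbook of Financial Time Series}, 43--69. Springer.
\item Mikosch, T. and St\u aric\u a, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH$(1,1)$ process. {\it The Annals of Statistics} {\bf 28}, 1427--1451.
\item Muler, N. and Yohai, V. J. (2008). Robust estimates for GARCH models. {\it Journal of Statistical Planning and Inference} {\bf 138}, 2918--2940.
\item Song, J. and Kang, J. (2019). Test for parameter change in the presence of outliers: the density power divergence based approach. arXiv:1907.00004.
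\item Sowell, F. (1996). Optimal tests for parameter instability in the generalized method of moments framework. {\it Econometrica} {\bf 64}, 1085--1107.
\item Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
\item Tong, X. T. and van Handel, R. (2014). Conditional ergodicity in infinite dimension. {\it The Annals of Probability} {\bf 42}, 2243--2313.
\item van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. {\it Communications in Mathematical Physics} {\bf 152}, 161--166.
\item van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. {\it The Annals of Probability} {\bf 37}, 1876--1925.
\end{description}

\end{document}
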